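\documentclass[letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Short Proof of EDE Consistency]{A Short Proof of Consistency for Dynamics Identification by Maximally Informative Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the identification of the output of a nonlinear model by the Maximally Informative Next Experiment (MINE), which places each measurement where the current variance of the output is largest. It was shown in [V.~Dinh, A.~E.~Rundell and G.~T.~Buzzard, \emph{Bull.\ Math.\ Biol.}\ 76:597--626, 2014] that, on a finite parameter space, the Expected Dynamics Estimator (EDE) then converges uniformly to the true dynamics. We prove this theorem, including its relaxed form, from one chain of variance inequalities and the fact that the terms of a convergent series tend to zero. The proof uses no cluster points, compactness or regularity in time. The same inequality gives the results for discretized outputs and for noisy data, the latter under weaker hypotheses, and a corrected form of the result on model mismatch. Two examples show that this correction is necessary and that consistency can fail on an open parameter space.
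\end{abstract}

\maketitle

\textbf{AMS subject classification.} 62L05, 62K20, 92C45.

\section{Introduction}

Measurements of a cellular process are costly, so it is natural to let a mathematical model decide which one to make next; see \cite{KT} for a review of model-based design. Such a model predicts an output $f(\omega,t)$ at time $t$ from a parameter vector $\omega$. Often the parameters cannot be identified, and the realistic goal is to recover the true output $g(t)$.

The Maximally Informative Next Experiment (MINE) of \cite{Dong} and \cite{Donahue} is a sequential method for this purpose. It weights the parameters by their fit to the data and measures next at a time where the weighted variance of the output is largest. Dinh, Rundell and Buzzard \cite{DRB} called the weighted mean of the output the Expected Dynamics Estimator (EDE). Their main theorem \cite[Theorems~3.2 and~3.3]{DRB} states that, for a finite parameter space, the EDE converges to $g$ uniformly on the whole time interval, although the measurements need not be dense in it.

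Their proof, which is the only one we know, goes through the set of cluster points of the design. Parameters that are wrong at a cluster point are shown to lose their weight, and a supporting lemma converts this into decay of the variance at cluster points. A subsequence argument with a Lipschitz estimate transfers the decay to the moving point $t_{n+1}$, the design rule spreads it to all times, and a lower bound on the weight of the true parameter gives the conclusion. For noisy data the law of the iterated logarithm is also used, and the squared loss requires an extra hypothesis on sampling frequencies.

This raises two questions.
\begin{enumerate}
\item[(A)] Can consistency be proved without studying where the design accumulates?
\item[(B)] Which of the hypotheses are needed for the conclusion?
\end{enumerate}
For (A), we bound the squared uniform error at step $n$ by a sum with one term per parameter. Up to a constant, each term has the form
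\[
e_{n+1}^2\exp\bigl(-|e_1|^r-\dots-|e_n|^r\bigr),
\]
and this tends to zero for \emph{every} bounded real sequence $(e_i)$. That is the whole proof. For (B), it follows that the set of times needs no topology. We also find that the hypothesis on sampling frequencies can be dropped, whereas finiteness of the parameter space cannot simply be omitted.

The ingredients have precedents. The closest is \cite{DRB} itself, whose proof compares each weight with that of the true parameter and ends by keeping the true parameter's term in a variance; we reuse both ideas. In active learning, Tosh and Dasgupta \cite{TD17} bound the error by the spread of a posterior divided by the mass of the truth (see also \cite[Lemma~1]{TH}). In \cite{TD18} they prove consistency of a randomized query rule on a finite pool by showing that the reciprocal of this mass is a supermartingale. Divergence of $\sum e_i^2$ is Wu's criterion for consistency of least squares on a finite parameter set \cite{Wu}. Our contribution is to apply the variance bound directly at $t_{n+1}$, where convergence of the series is just as useful as divergence.

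The paper is organized as follows. Section~\ref{sec:frame} fixes the notation. Section~\ref{sec:free} contains the complete proof of the main theorem (Theorem~\ref{thm:main}), which depends on nothing that follows it. Sections~\ref{sec:noise} and~\ref{sec:mismatch} apply the same inequality to noisy data and to model mismatch. Section~\ref{sec:lemma} proves the standard law of large numbers used there, and Section~\ref{sec:ex} gives two counterexamples. Together these cover every result of \cite{DRB} on MINE designs; we do not discuss its preliminary theorem on randomly chosen times. Statements and numbers from \cite{DRB} refer to the arXiv version.

\section{Mathematical framework}\label{sec:frame}

\subsection{Model formulation}
Let $\Omega$ be the parameter space, $\T$ the set of admissible measurement times, $f:\Omega\times\T\to\RR$ the model output and $g:\T\to\RR$ the true dynamics. Unless stated otherwise, \emph{$\Omega$ is finite, $\T$ is an arbitrary set, and $f$ is bounded}. This includes the setting of \cite{DRB}, where $\T$ is $[0,T]$ or a grid in it and each $f(\omega,\cdot)$ is the $C^1$ output of a system of ODEs. The model is \emph{correct} if $f(\omega_0,\cdot)=g$ for some $\omega_0\in\Omega$, which need not be unique.

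\subsection{The estimator and the design}
Measurements at $t_1,\dots,t_n$ define a loss $L_n(\omega)$, specified in each theorem, with $L_0=0$. The associated probability distribution and the EDE are
\[
p_n(\omega)=c_n\exp(-L_n(\omega)),\qquad \hat D_n(t)=E_{p_n}[f(\omega,t)],
\]
where $c_n$ normalizes $p_n$. For a fixed $C\ge1$, the design is required to satisfy
\begin{equation}\label{eq:design}
\var_{p_n}[f(\omega,t)]\le C\,\var_{p_n}[f(\omega,t_{n+1})]\qquad\forall t\in\T.
\end{equation}
The case $C=1$ is MINE, and $C>1$ is the relaxed rule of \cite{DRB}. Our convergence theorems use \eqref{eq:design} only for large $n$.

\section{EDE consistency for noise-free data}\label{sec:free}

\subsection{Finite parameter space}
The following statement contains \cite[Theorems~3.2 and~3.3]{DRB}, where $\T=[0,T]$ and $r\ge1$.

\begin{theorem}\label{thm:main}
Suppose that $\Omega$ is finite, $f$ is bounded, and $f(\omega_0,\cdot)=g$ for some $\omega_0\in\Omega$. Let $r>0$ and
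\[
L_n(\omega)=\sum_{i=1}^n|f(\omega,t_i)-g(t_i)|^r .
\]
If the design satisfies \eqref{eq:design}, then $\hat D_n\to g$ uniformly on $\T$.
\end{theorem}

The idea is that a parameter contributes to the variance at the next measurement only if it has both appreciable weight and an appreciable error there. It cannot have both infinitely often, because each such error costs it a fixed fraction of its weight relative to $\omega_0$.

\begin{proof}
Put $e_i(\omega)=f(\omega,t_i)-f(\omega_0,t_i)$ and $w_n(\omega)=p_n(\omega)/p_n(\omega_0)$. For every $t\in\T$,
\begin{align*}
p_n(\omega_0)\bigl(f(\omega_0,t)-\hat D_n(t)\bigr)^2
&\le \var_{p_n}[f(\omega,t)]\\
&\le C\var_{p_n}[f(\omega,t_{n+1})]
\le C\sum_{\omega\in\Omega}p_n(\omega)\,e_{n+1}(\omega)^2 .
\end{align*}
The first inequality keeps one term of the variance, the second is \eqref{eq:design}, and the third holds because a variance is at most the mean square deviation from any constant. Dividing by $p_n(\omega_0)$ gives
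\begin{equation}\label{eq:key}
\sup_{t\in\T}\bigl|\hat D_n(t)-f(\omega_0,t)\bigr|^2\le C\sum_{\omega\in\Omega}w_n(\omega)\,e_{n+1}(\omega)^2 .
\end{equation}

Fix $\omega$, and note that $w_n(\omega)=\exp\bigl(-\sum_{i\le n}|e_i(\omega)|^r\bigr)\le1$. If $\sum_i|e_i(\omega)|^r$ converges, then $e_{n+1}(\omega)\to0$. If it diverges, then $w_n(\omega)\to0$ while $e_{n+1}(\omega)$ stays bounded. So each of the finitely many terms on the right of \eqref{eq:key} tends to $0$.
\end{proof}

Inequality \eqref{eq:key} concerns a single step, and its derivation used only \eqref{eq:design} and $p_n(\omega_0)>0$. It therefore holds for every loss and every $\omega_0\in\Omega$, whether or not the model is correct. We keep the notation $e_i$, $w_n$ for the rest of the paper.

\begin{remark}
The proof is quantitative. Suppose that $r=2$, $|f-g|\le M$, and \eqref{eq:design} holds for all $n\ge0$. Since $y\le(1+y)(1-\exp(-y))$ for $y\ge0$, we have $w_ne_{n+1}^2\le(1+M^2)(w_n-w_{n+1})$. Summing \eqref{eq:key} yields
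\[
\sum_{n=0}^\infty\ \sup_{t\in\T}|\hat D_n(t)-g(t)|^2\le C(1+M^2)(|\Omega|-1).
\]
The quantity that telescopes, $\sum_\omega w_n(\omega)=1/p_n(\omega_0)$, is the potential used in \cite{TD18}.
\end{remark}

\subsection{Discretized outputs}\label{sec:round}
In \cite[Theorem~3.4]{DRB} the outputs are discretized instead of the parameters. Here $\Omega\subset\RR^N$ is open and bounded, $p_n$ is a density with respect to Lebesgue measure, $\T$ is finite, and the model is correct and continuous in $\omega$. A map $R$ rounds to the nearest element of a finite set of levels, with ties broken downward. As in \cite{DRB}, the levels are chosen so that each $g(\tau)$, $\tau\in\T$, has a unique nearest level.

\begin{theorem}\label{thm:round}
In this setting, use $Rf$ and $Rg$ in place of $f$ and $g$ in the loss of Theorem~\ref{thm:main}, in the EDE and in \eqref{eq:design}. Then $\hat D_n\to Rg$ on $\T$.
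\end{theorem}

\begin{proof}
Partition $\Omega$ into the finitely many measurable cells on which the vector $(Rf(\omega,\tau))_{\tau\in\T}$ is constant, and discard those of volume zero. The cell $U_0$ of $\omega_0$ remains, since it contains a neighbourhood of $\omega_0$. Take the cells as a finite parameter space. The only change in the proof of Theorem~\ref{thm:main} is that $w_n(U)$ is multiplied by the constant $\Vol(U)/\Vol(U_0)$, so each term still tends to $0$.
\end{proof}

\section{EDE consistency with noisy data}\label{sec:noise}

Now the data are $d_i=g(t_i)+\xi_i$, where the $\xi_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$. Let $(\F_i)$ be the filtration recording the history up to the choice of $t_{i+1}$. Thus $t_{i+1}$ and $\xi_i$ are $\F_i$-measurable, and $\xi_{i+1}$ is independent of $\F_i$.

Because the times depend on earlier noise, we use the strong law of large numbers in its martingale form, as is usual for adaptive designs \cite{FGS}. It is standard \cite[Chapter~12]{Williams}, and its proof is recalled in Section~\ref{sec:lemma}.

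\begin{lemma}\label{lem:slln}
Let $a_i$ be bounded and $\F_{i-1}$-measurable, and put $S_n=\sum_{i\le n}a_i^2$ and $M_n=\sum_{i\le n}a_i\xi_i$. Almost surely, $M_n$ converges if $S_n$ is bounded, and $M_n/S_n\to0$ otherwise.
\end{lemma}

Let $\T$ be finite. Write $k_n(\tau)$ for the number of measurements at $\tau$ among the first $n$, and $d_n^*(\tau)$ for their average, with $d_n^*(\tau)=0$ if there are none. Let $A$ be the set of times measured infinitely often. Then $t_{n+1}\in A$ for large $n$, and $k_n(\tau)$ and $d_n^*(\tau)$ are eventually constant for $\tau\notin A$. Lemma~\ref{lem:slln} with $a_i=\mathbf 1\{t_i=\tau\}$ shows that almost surely
\begin{equation}\label{eq:avg}
d_n^*(\tau)\to g(\tau)\qquad\forall\tau\in A .
\end{equation}

\begin{theorem}\label{thm:noise}
Suppose that $\Omega$ and $\T$ are finite and the model is correct. Let $r>0$ and
\[
L_n(\omega)=\sum_{\tau\in\T}k_n(\tau)\,|f(\omega,\tau)-d_n^*(\tau)|^r .
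\]
If the design satisfies \eqref{eq:design}, then almost surely $\hat D_n\to g$ uniformly on $\T$.
\end{theorem}

This contains \cite[Theorem~4.2]{DRB}, with the $r$th powers there read as powers of absolute values. That theorem assumes Gaussian noise and either $r>2$, or $r=2$ and $\log\log k_n(\tau)/k_n(\tau')\to0$ for all $\tau,\tau'\in A$.

\begin{proof}
Assume \eqref{eq:avg} and fix $\omega$. We have
\begin{equation}\label{eq:ratio}
-\log w_n(\omega)=\sum_{\tau\in\T}k_n(\tau)\Bigl[\,|f(\omega,\tau)-d_n^*(\tau)|^r-|f(\omega_0,\tau)-d_n^*(\tau)|^r\Bigr].
\end{equation}
A term with $\tau\notin A$ is eventually constant. A term with $\tau\in A$ vanishes if $f(\omega,\tau)=f(\omega_0,\tau)$; otherwise its bracket has a positive limit, and the term tends to $+\infty$. Hence either $w_n(\omega)\to0$, or $f(\omega,\cdot)=f(\omega_0,\cdot)$ on $A$, in which case $e_{n+1}(\omega)=0$ for large $n$. Now apply \eqref{eq:key}.
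\end{proof}

\begin{remark}
In the setting of Section~\ref{sec:round}, with $Rf$ in place of $f$, the same proof gives $\hat D_n\to Rg$ almost surely, which is \cite[Theorem~4.3]{DRB}. Indeed, passing to cells as in Theorem~\ref{thm:round} adds a constant to \eqref{eq:ratio}. The relevant brackets still have positive limits, whether the data are centred at $g$ or at $Rg$, because $Rg(\tau)$ is the unique level nearest to either centre.
\end{remark}

For $r=2$, the loss in Theorem~\ref{thm:noise} differs from the ordinary sum of squares by a quantity independent of $\omega$, so both define the same $p_n$. In this case no grid of times is needed.

\begin{theorem}\label{thm:nogrid}
Suppose that $\Omega$ is finite, $\T=[0,T]$, and the model is correct and continuous in $t$. Let $L_n(\omega)=\sum_{i\le n}(f(\omega,t_i)-d_i)^2$. If the design satisfies \eqref{eq:design}, then almost surely $\hat D_n\to g$ uniformly on $[0,T]$.
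\end{theorem}

\begin{proof}
Fix $\omega$ and take $a_i=e_i(\omega)$ in Lemma~\ref{lem:slln}, so that $w_n(\omega)=\exp(2M_n-S_n)$. If $S_n$ is bounded, then $w_n(\omega)$ is bounded and $e_{n+1}(\omega)\to0$. Otherwise $w_n(\omega)\to0$. Apply \eqref{eq:key}.
\end{proof}

\section{EDE consistency with model mismatch}\label{sec:mismatch}

We return to a finite set $\T$ and keep the notation of Section~\ref{sec:noise}. For a model that is only approximately correct, \cite{DRB} rounds the outputs toward the averaged data.

\begin{definition}
For $\epsilon>0$, let
\[
f_n(\omega,\tau)=d_n^*(\tau)+\epsilon\,\sgn\bigl(f(\omega,\tau)-d_n^*(\tau)\bigr)\left\lfloor\frac{|f(\omega,\tau)-d_n^*(\tau)|}{\epsilon}\right\rfloor .
\]
\end{definition}

Thus $|f_n-f|<\epsilon$ everywhere, and $f_n=d_n^*$ wherever $|f-d_n^*|<\epsilon$.

\begin{theorem}\label{thm:mismatch}
Suppose that $\Omega$ and $\T$ are finite and that $|f(\omega_0,\cdot)-g|<\epsilon_0$ on $\T$ for some $\omega_0\in\Omega$. Let $\epsilon>\epsilon_0$ and
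\[
L_n(\omega)=\sum_{\tau\in\T}k_n(\tau)\bigl(f_n(\omega,\tau)-d_n^*(\tau)\bigr)^2 ,
\]
and assume \eqref{eq:design} with $f_n$ in place of $f$. Then almost surely $E_{p_n}[f_n(\omega,\cdot)]$ converges on $\T$ to a function $g_\infty$ with
\[
g_\infty=g\ \text{ on } A,\qquad |g_\infty-g|<\epsilon+\epsilon_0\ \text{ on }\T\setminus A .
\]
\end{theorem}

In \cite[Theorem~5.1]{DRB} convergence is asserted for almost every $\epsilon>\epsilon_0$, with $|g_\infty-g|<\epsilon$ on all of $\T$. We obtain convergence for every $\epsilon>\epsilon_0$, but our bound off $A$ is weaker. This is unavoidable: Section~\ref{sec:exmis} shows that the bound $\epsilon$ is false in general. The argument in \cite{DRB} takes $d_n^*(\tau)$ to be eventually close to $g(\tau)$ at every $\tau$, which is guaranteed only on $A$.

\begin{proof}
Assume \eqref{eq:avg}. For large $n$ we have $f_n(\omega_0,\cdot)=d_n^*$ on $A$, while off $A$ the functions $f_n(\omega_0,\cdot)$, $d_n^*$ and $k_n$ no longer change. Hence $f_n(\omega_0,\cdot)$ has a limit $g_\infty$ with the stated properties, and $L_n(\omega_0)$ is eventually a constant $K$.

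Fix $\omega$, and put $x_n=f_n(\omega,t_{n+1})-f_n(\omega_0,t_{n+1})$ and $m_n=k_n(t_{n+1})$. Since $t_{n+1}$ eventually lies in the finite set $A$, we have $m_n\to\infty$ and, for large $n$, $L_n(\omega)\ge m_nx_n^2$. Therefore
\[
w_n(\omega)\,x_n^2\le x_n^2\exp(K-m_nx_n^2)\le \exp(K)/m_n\to0 .
\]
By \eqref{eq:key} applied to $f_n$, the estimator has the same limit as $f_n(\omega_0,\cdot)$.
\end{proof}

\section{Proof of the supporting lemma}\label{sec:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slln}]
The martingale $Y_n=\sum_{i\le n}a_i\xi_i/(1+S_i)$ satisfies
\[
E[Y_n^2]=\sigma^2E\sum_{i\le n}\frac{a_i^2}{(1+S_i)^2}
\le\sigma^2E\sum_{i\le n}\Bigl(\frac1{1+S_{i-1}}-\frac1{1+S_i}\Bigr)\le\sigma^2 ,
\]
so it converges almost surely. If the nondecreasing sequence $S_n$ is bounded, then $M_n=\sum_{i\le n}(1+S_i)(Y_i-Y_{i-1})$ converges by Abel's test. Otherwise $M_n/(1+S_n)\to0$ by Kronecker's lemma.
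\end{proof}

\section{Examples}\label{sec:ex}

In both examples the output is affine in $t\in[0,1]$, so it solves an ODE with constant right-hand side and belongs to the class of models in \cite{DRB}.

\subsection{An open parameter space}
The discussion after \cite[Theorem~3.2]{DRB} raises the possibility that consistency fails when $\Omega$ is open and nothing is discretized. This happens even for a polynomial model. Let $\Omega=(-2,2)^6$, let $u$ denote the first coordinate of $\omega$, and put
\[
\omega_0=(1,0,\dots,0),\qquad a(\omega)=u\,|\omega-\omega_0|^2,\qquad f(\omega,t)=(1-t)\,a(\omega)+\delta tu ,
\]
with $\delta>0$ to be chosen. Then $g(t)=f(\omega_0,t)=\delta t$. With $r=2$, making $n$ noise-free measurements at $t=0$ gives the density $p_n=c_n\exp(-na^2)$, which does not depend on $\delta$.

We have $|a|\ge|u|/4$ where $u\le1/2$, and $|a|\ge|\omega-\omega_0|^2/2$ elsewhere. Since $\int_{\RR^6}\exp(-n|z|^4/4)\,dz=O(n^{-3/2})$, it follows that
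\[
\int_\Omega \exp(-na^2)\,d\omega=O(n^{-1/2}),\qquad \int_\Omega u^2\exp(-na^2)\,d\omega=O(n^{-3/2}).
\]
For $n\ge1$, each of the two slabs $\{1/4\le\pm\sqrt n\,u\le1/2\}$ has volume $4^4n^{-1/2}$, and on it $1/16\le\pm\sqrt n\,a\le 29/2$. So the first integral has exact order $n^{-1/2}$, and both slabs have $p_n$-probability bounded away from $0$. Hence, for some $c>0$,
\[
\var_{p_n}[a]\ge c/n,\qquad E_{p_n}[u^2]=O(1/n).
\]
As $\var_{p_0}[a]>0$ too, we can fix $\delta$ so that $\var_{p_n}[\delta u]<\var_{p_n}[a]$ for all $n\ge0$. The convex function $t\mapsto\var_{p_n}[f(\omega,t)]$ then has its only maximum at $t=0$. By induction MINE measures only at $t=0$, and $\hat D_n(1)=\delta E_{p_n}[u]\to0\ne g(1)$.

\subsection{A mismatched model}\label{sec:exmis}
Let $\T=\{0,1\}$ and $f(\omega,t)=(1-t)u+tv$, where
\[
\omega=(u,v)\in\Omega=\{(0,1),\ (0,-1),\ (4,0)\}.
\]
Let $g(t)=7t/4$. The hypothesis of Theorem~\ref{thm:mismatch} holds, on all of $[0,1]$, with $\omega_0=(0,1)$ and $\epsilon_0=1$. Take any $\epsilon\in(1,7/4)$.

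While $t=1$ is unmeasured, $d_n^*(1)=0$ and all three outputs there round to $0$, so their variance is $0$. At $t=0$ the outputs $0$ and $4$ each move by less than $2$, so the rounded variance is positive. The design rule therefore forces $t_{n+1}=0$ for every $n\ge0$, whatever the noise and the value of $C$. The estimator at $t=1$ is always $0$, and its error is $7/4>\epsilon$. The unrounded EDE has the same error, because $(0,1)$ and $(0,-1)$ always have equal probability. Thus the bound $\epsilon$ fails for a whole interval of values of $\epsilon$.

\section{Conclusion}

Under MINE or its relaxation, the uniform error of the EDE is controlled by the weighted errors of the individual parameters at the next measurement. Once this is written as \eqref{eq:key}, consistency can be checked one parameter at a time, and for noise-free data it is an elementary fact about series. The first example shows that smoothness cannot replace finiteness of the parameter space. It would be useful to find natural conditions on an ODE model with continuous parameters under which MINE is consistent without discretization.

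\begin{thebibliography}{99}

\bibitem{DRB} V.~Dinh, A.~E.~Rundell and G.~T.~Buzzard. Experimental design for dynamics identification of cellular processes. \emph{Bull.\ Math.\ Biol.}, 76:597--626, 2014. arXiv:1311.3261.

\bibitem{Donahue} M.~M.~Donahue, G.~T.~Buzzard and A.~E.~Rundell. Experiment design through dynamical characterisation of non-linear systems biology models utilising sparse grids. \emph{IET Syst.\ Biol.}, 4:249--262, 2010.

\bibitem{Dong} W.~Dong et al. Systems biology of the clock in \emph{Neurospora crassa}. \emph{PLoS ONE}, 3:e3105, 2008.

\bibitem{FGS} F.~Freise, N.~Gaffke and R.~Schwabe. Convergence of least squares estimators in the adaptive Wynn algorithm for a class of nonlinear regression models. arXiv:1909.03763, 2019.

\bibitem{KT} C.~Kreutz and J.~Timmer. Systems biology: experimental design. \emph{FEBS J.}, 276:923--942, 2009.

\bibitem{TD17} C.~Tosh and S.~Dasgupta. Diameter-based active learning. In \emph{Proc.\ 34th International Conference on Machine Learning}, 2017.

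\bibitem{TD18} C.~Tosh and S.~Dasgupta. Structural query-by-committee. arXiv:1803.06586, 2018.

\bibitem{TH} C.~Tosh and D.~Hsu. Diameter-based interactive structure discovery. arXiv:1906.02101, 2019.

\bibitem{Williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{Wu} C.-F.~Wu. Asymptotic theory of nonlinear least squares estimation. \emph{Ann.\ Statist.}, 9:501--513, 1981.

\end{thebibliography}

\end{document}
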